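\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\piD}{\pi^{\mathrm{D}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\detlb}{detLB}

\title{Incremental Supply Maximization in Potential-Based Networks:\\
A Dichotomy between Linear and Nonlinear Loss Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the order in which $n$ suppliers should be connected to a fixed
potential-based network so that the total supply is close to optimal for every
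budget. Each supplier can run alone at rate~$1$ and never exceeds rate~$M$,
suppliers can be switched off or scaled down jointly, and all arc capacities are
at least $U\geq1$. The model contains $M$-bounded fractionally subadditive
objectives as the case of a trivial network. In general, however, the objective
has unbounded complementarities. We determine the best deterministic competitive
ratio for all power laws up to constant factors. For the linear law of DC power
flows it is $\Theta(M+\frac{M}{U}\log n)$, where the lower bound assumes
$n\geq M^8$. For every other fixed exponent, including those of gas and water,
and for fixed~$M$, it is $\Theta(1+\sqrt{n/U})$. The upper bounds hold for every
topology and do not depend on the size of the network. For the linear law and
freely dispatchable suppliers, we compute an $O(M\log n)$-competitive order in
randomized polynomial time, and we show that no constant ratio is possible even
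for $M=U=1$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Much of the investment in electricity, gas, and water systems goes into new
sources of supply that are connected, one after another, to a network that is
already in place. This paper asks how well such a sequence of connections can
serve all budgets at once, and how the answer depends on the physical law that
governs the network.

We use the framework of incremental maximization. There is a ground set~$E$ of
\emph{suppliers} with weights $w\colon E\to\R_{>0}$, and a monotone objective
$f\colon2^E\to\R_{\geq0}$. We write $w(S):=\sum_{e\in S}w(e)$, and likewise for
other vectors. The optimum for a budget $C\geq0$ is
\[
f^*(C):=\max\{f(S)\mid S\subseteq E,\ w(S)\leq C\}.
\]
An \emph{incremental solution} is an ordering~$\pi$ of~$E$, and $\pi(C)$ denotes
its longest prefix of weight at most~$C$. The solution is
\emph{$\rho$-competitive} if $f^*(C)\leq\rho f(\pi(C))$ for all $C\geq0$.

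Disser, Klimm, Lutz, and Weckbecker~\cite{DKLW} proved that the best ratio is
$\Theta(M)$ if $f$ is fractionally subadditive and all singletons have values in
$[1,M]$. They also showed that this covers potential-based flows on parallel
edges. There, the flows of different elements never meet. We consider what
happens when they have to share a meshed network.

A \emph{network} is a weakly connected directed graph $G=(V,A)$ with resistances
$\beta\colon A\to\R_{>0}$, capacities $u\colon A\to\R_{>0}$, and a loss law
$\psi(x)=\sgn(x)|x|^r$ of \emph{degree} $r>0$. The usual degrees are $r=1$ for DC
power flows, $r=1.852$ for water, and $r=2$ for gas~\cite{BKLPSS,GPSSS}. A
\emph{balance vector} is a vector $d\in\R^V$ with $d(V)=0$. For each such vector
there is a unique flow $\hat x(d)\in\R^A$ that has net outflow $d(v)$ at every
vertex~$v$ and admits potentials $p\in\R^V$ with
\[
p(v)-p(v')=\beta(a)\,\psi(\hat x_a(d))\quad\text{for all }a=(v,v')\in A,
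\]
namely the minimizer of $\sum_a\beta(a)|x_a|^{r+1}$ among all flows with
balances~$d$ (cf.~\cite{BirkhoffDiaz}). Negative values stand for flow against the
direction of an arc.

Every supplier~$e$ has an entry $s_e\in V$ and an exit $t_e\in V$. A vector
$b\in\R^E$ of \emph{rates} induces the flow
$x(b):=\hat x\bigl(\sum_e b_e(\one_{s_e}-\one_{t_e})\bigr)$, and we call~$b$
\emph{feasible} if $|x_a(b)|\leq u(a)$ for all $a\in A$. Finally, a compact set
$\B\subseteq\R^E$ describes the rates at which the suppliers are able to operate.
The objective is the largest total supply,
\begin{equation}\label{eq:objective}
f(S):=\max\{b(E)\mid b\in\B,\ \supp b\subseteq S,\ b\text{ feasible}\}.
\end{equation}
The network is fixed. Its arcs cannot be switched off, and potentials are not
bounded. Let $b|_T$ be the vector that agrees with~$b$ on~$T$ and vanishes
elsewhere. We make the following assumption throughout.

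\begin{assumption}\label{ass:main}
There are $M,U\geq1$ such that
\begin{align}
&\B\subseteq[0,M]^E\text{ and }\one_e\in\B\text{ for all }e\in E,\tag{MB}\\
&\lambda\,b|_T\in\B\text{ for all }b\in\B,\ T\subseteq E,\ \lambda\in[0,1],\tag{CL}\label{eq:CL}\\
&u(a)\geq U\text{ for all }a\in A.\tag{CA}
\end{align}
\end{assumption}

A supplier running alone at rate~$1$ sends at most one unit through any arc, so
$f(\{e\})\in[1,M]$ for all $e\in E$. The following examples indicate the scope of
the model.

\begin{example}[Fractionally subadditive objectives]
A monotone fractionally subadditive function has the form $f(S)=\max_i v_i(S)$
for finitely many vectors $v_i\in\R_{\geq0}^E$. If its singleton values lie in
$[1,M]$, we obtain it from~\eqref{eq:objective} by taking a network with one
vertex and letting $\B$ consist of all vectors $\lambda v_i|_T$ with
$\lambda\in[0,1]$ and $T\subseteq E$. Thus the setting of~\cite{DKLW} is the case
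without arcs.
\end{example}

\begin{example}[Common load factor]\label{exa:common}
Let $\B=\{\lambda M\one_T\mid T\subseteq E,\ \lambda\in[0,1]\}$. Each supplier is
on or off, and all active suppliers run at the same rate. This is how identical
parallel edges behave in~\cite{DKLW}, where one potential difference drives all
active edges.
\end{example}

\begin{example}[Dispatchable suppliers]\label{exa:dispatch}
Let $\B=\prod_{e}[0,m_e]$ with $m_e\in[1,M]$, so that rates can be chosen
independently. Even then, $f$ can be arbitrarily far from subadditive. Take
$r=1$ and a triangle $v,v',t$ with unit resistances, where $(v,v')$ has
capacity~$1$ and the other arcs have large capacities. Place $k\geq3$ suppliers
with $m_e=1$ at each of $v$ and~$v'$, all with exit~$t$. The flow on $(v,v')$ is
one third of the difference between the supplies at $v$ and~$v'$. Hence each of
the two groups has value~$3$, while their union has value~$2k$.
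\end{example}

\subsection{Our results}

Let $\rho_r(n,M,U)$ be the supremum of the best attainable competitive ratio over
all instances of degree~$r$ with at most~$n$ suppliers that satisfy
Assumption~\ref{ass:main}. As in~\cite{DKLW}, solutions are deterministic, and
their computation is not restricted. Logarithms are binary. Our main result is
the following dichotomy.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $M,U\geq1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\rho_1(n,M,U)=O\bigl(M+\frac MU\log n\bigr)$. If $n\geq M^8$, then
also $\rho_1(n,M,U)=\Omega\bigl(M+\frac MU\log n\bigr)$. The implied constants are
absolute.
\item For every $r>0$ with $r\neq1$, there is $c_r>0$ such that
\[
c_r\bigl(1+\sqrt{n/U}\bigr)\leq\rho_r(n,M,U)\leq32M^2+8M^{3/2}\sqrt{n/U}.
\]
\end{enumerate}
\end{theorem}

In particular, the ratio jumps as soon as the law ceases to be linear.

\begin{corollary}
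We have $\rho_1(n,1,1)=\Theta(\log n)$, and $\rho_r(n,1,1)=\Theta(\sqrt n)$ for
every fixed $r\neq1$.
\end{corollary}

Theorem~\ref{thm:main} also tells us how strong a network has to be in order to
guarantee a constant ratio. For fixed~$M$, capacities of order $\log n$ are
necessary and sufficient for electricity. For gas and water, capacities of
order~$n$ are necessary and sufficient, so every arc has to be able to carry a
constant fraction of the entire supply.

The upper bound for $r=1$ comes from discrepancy theory. All subdeterminants of
the matrix that maps rates to flows are at most~$1$ in absolute value, and
polynomially many of its rows control all the others. This allows us to select a
cheap quarter of any solution that nearly preserves the cancellations on all
arcs. The matching lower bound embeds three permutations of large discrepancy in
a network. For $r\neq1$, deviations from a balanced operating point have
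second-order effects that all have the same sign. A single arc can add up these
effects, and then no selection makes them cancel. This lower bound holds with
unit weights and a common exit, both for a common load factor and for
dispatchable suppliers.

We prove the upper bounds in Section~\ref{sec:ub} and the lower bounds in
Section~\ref{sec:lb}. The logarithmic lower bound uses a common load factor.
Section~\ref{sec:dispatch} therefore treats dispatchable suppliers with $r=1$
separately. It gives a randomized polynomial-time algorithm with ratio
$O(M\log n)$, and a lower bound of $\Omega(\log^{1/4}n)$ for $M=U=1$. We do not
determine the exact order in this special case.

\subsection{Related Work}

The closest work is that of Disser et al.~\cite{DKLW}. Besides the bounds in
Table~\ref{tab:results}, they showed that the best ratio for building a classical
$s$-$t$-flow network with unit capacities is~$2$. Bernstein et al.~\cite{BDGH}
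introduced a general framework for a growing cardinality constraint and obtained
the ratio $2.618$ for accountable objectives by concatenating optimum solutions
of geometrically increasing sizes. Our basic ordering is of the same type. Disser
et al.~\cite{DKSW} raised the lower bound in this setting to $2.246$, Disser and
Weckbecker~\cite{DW} covered all monotone subadditive objectives, and Bienkowski
et al.~\cite{BBBCDL} obtained the ratio $1.373$ for submodular objectives. Our
objectives are in general neither subadditive nor accountable, and we are not
aware of earlier competitive bounds for them.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{objective} & \textbf{lower bound} & \textbf{upper bound} & \\
\midrule
fractionally subadditive & $\max\{2.618,M\}$ & $\max\{3.293\sqrt M,2M\}$ & \cite{DKLW}\\[4pt]
supply, $r=1$, $n\geq M^8$ & $\Omega(M+\frac MU\log n)$ & $O(M+\frac MU\log n)$ & Thm.~\ref{thm:main}\\[2pt]
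supply, $r\neq1$, fixed $r$ and $M$ & $\Omega(1+\sqrt{n/U})$ & $O(1+\sqrt{n/U})$ & Thm.~\ref{thm:main}\\[2pt]
dispatchable, $r=M=U=1$ & $\Omega(\log^{1/4}n)$ & $O(\log n)$ & Sec.~\ref{sec:dispatch}\\
\bottomrule
\end{tabular}
\caption{Competitive ratios under a growing knapsack constraint.}
\label{tab:results}
\end{table}

Incremental versions of classical flows with other objectives were studied by
Hartline and Sharp~\cite{HS} and by Kalinowski et al.~\cite{KMS}. The design of
potential-based networks for a single stage was studied by Chan et
al.~\cite{CLSWZ} and by B\"orner et al.~\cite{BKLPSS}. In these design problems
the arcs are being chosen, whereas we choose the suppliers of a given network.

Lov\'asz, Spencer, and Vesztergombi~\cite{LSV} related hereditary discrepancy to
subdeterminants and to rounding. We use their bitwise rounding together with a
theorem of Jiang and Reis~\cite{JR}. The bound in that theorem depends on the
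number of rows, which cannot be avoided for general matrices~\cite{LN}. For this
reason we first discard all but polynomially many arcs. Discarding line
constraints is common computational practice for power systems~\cite{RM}. Our
argument for it is inspired by Maxwell's reciprocal figures~\cite{Maxwell} and by
interaction estimates for conservation laws~\cite{Glimm}. That three permutations
can have logarithmic discrepancy is due to Newman, Neiman, and
Nikolov~\cite{NNN}; see also Franks~\cite{Franks}. We need a version for real
values and derive it from the Haar matrix, which Kunisky~\cite{Kunisky} and Li and
Nikolov~\cite{LN} used for discrepancy lower bounds.

\section{Upper bound}\label{sec:ub}

Fix an instance with $n=|E|\geq2$. We begin with two properties that hold for
every degree. First, $x(\lambda b)=\lambda x(b)$ for $\lambda\geq0$. Together
with~\eqref{eq:CL}, this shows that, for $b\in\B$, $T\subseteq E$, and
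$\lambda\geq1$,
\begin{equation}\label{eq:scaling}
|x_a(b|_T)|\leq\lambda u(a)\text{ for all }a\in A
\quad\Longrightarrow\quad f(T)\geq b(T)/\lambda.
\end{equation}
The second property is the following standard estimate.

\begin{lemma}\label{lem:lipschitz}
For all balance vectors $d,d'$ and all $a\in A$, we have
$|\hat x_a(d)-\hat x_a(d')|\leq\frac12\|d-d'\|_1$. In particular,
$|x_a(b)-x_a(b')|\leq\|b-b'\|_1$ and $|x_a(b)|\leq\|b\|_1$ for all $b,b'\in\R^E$.
\end{lemma}

\begin{proof}
Let $p,p'$ be potentials for the two flows. Since $\psi$ is strictly increasing,
the difference of the flows runs along every arc towards the end with the smaller
value of $p-p'$, and it vanishes if the two values agree. Suppose that it is
nonzero on~$a$. Let $W$ be the set of vertices at which $p-p'$ is at least the
larger of its values at the ends of~$a$. The difference flow leaves~$W$ through~$a$
and enters it nowhere. Its size on~$a$ is therefore at most
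$(d-d')(W)\leq\frac12\|d-d'\|_1$.
\end{proof}

Let $e_0$ be a supplier of minimum weight $w_0$. The \emph{doubling order} $\piD$
starts with~$e_0$ and continues with optimum solutions for the budgets
$w_0,2w_0,4w_0,\dots$, skipping suppliers that it already contains. All remaining
suppliers are appended at the end. Since $f^*(C)=0$ for $C<w_0$, only budgets
$C\geq w_0$ matter.

\begin{lemma}\label{lem:doubling}
For $C\geq w_0$, we have $f(\piD(C))\geq\max\{1,f^*(C/4)\}$.
\end{lemma}

\begin{proof}
The prefix contains~$e_0$, which settles the case $C<4w_0$. Otherwise, choose~$i$
with $2^{i+1}w_0\leq C<2^{i+2}w_0$. The solution for budget $2^iw_0>C/4$ is complete
after a total weight of at most $w_0+\sum_{j=0}^i2^jw_0=2^{i+1}w_0$.
\end{proof}

We thus have to compare $f^*(C)$ with $f^*(C/4)$. This is easy as long as the
total supply is not much larger than~$U$.

\begin{lemma}\label{lem:small}
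For all $C\geq0$, we have
$f^*(C)\leq4\max\{1,f^*(C)/U\}\,f^*(C/4)+4M$.
\end{lemma}

\begin{proof}
Let $b$ be an optimum rate vector for budget~$C$, with support~$S$. Sort~$S$ by
non-increasing density $b_e/w(e)$, and let $T$ be the longest prefix of weight at
most $C/4$. If $T\neq S$, then $T$ and the next supplier together have at least a
quarter of the weight of~$S$, and hence at least a quarter of its rate. In either
case, $b(T)\geq f^*(C)/4-M$. By Lemma~\ref{lem:lipschitz}, we have
$|x_a(b|_T)|\leq f^*(C)\leq u(a)f^*(C)/U$, and the claim follows
from~\eqref{eq:scaling}.
\end{proof}

Dividing by $\max\{1,f^*(C)/U\}$ and using Lemma~\ref{lem:doubling}, we obtain
\begin{equation}\label{eq:uptoU}
\min\{f^*(C),U\}\leq4f^*(C/4)+4M\leq8M\,f(\piD(C))\quad\text{for all }C\geq w_0.
\end{equation}
For arbitrary degrees, we follow $\piD$ until the optimum reaches~$U$ and then
build a single larger solution.

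\begin{theorem}\label{thm:ub-general}
For every $r>0$, there is a $\bigl(32M^2+8M^{3/2}\sqrt{n/U}\bigr)$-competitive
incremental solution.
\end{theorem}

\begin{proof}
Let $\theta:=2(U+M)+\sqrt{nMU}$. The claimed ratio is at least $8M\theta/U$. If
$f(E)<\theta$, then $f^*(C)\leq\frac\theta U\min\{f^*(C),U\}$ for all~$C$, and
$\piD$ has the claimed ratio by~\eqref{eq:uptoU}.

Otherwise, let $C_U$ and $C_\theta$ be the smallest budgets for which $f^*$ is at
least $U$ and~$\theta$, respectively. Let $b$ be an optimum rate vector for
$C_\theta$, with support~$S$, and let $R\subseteq S$ be inclusion-wise minimal with
$b(R)\geq U$. Then $b(R)\leq U+M$. Scaling $b|_R$ to total rate~$U$ gives a feasible
vector by Lemma~\ref{lem:lipschitz}. Thus $f(R)\geq U$, which implies
$w(R)\geq C_U$.

Let $\pi$ start with the prefix $\piD(C_U)$ and continue with $S\setminus R$. Then
$\pi(C)\supseteq\piD(\min\{C,C_U\})$, so \eqref{eq:uptoU} also holds for~$\pi$. As
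above, this settles all budgets $C<C_\theta$. For $C\geq C_\theta$, the prefix
$\pi(C)$ contains $S\setminus R$, because $C_U+w(S\setminus R)\leq w(S)\leq C_\theta$.
Lemma~\ref{lem:lipschitz} gives $|x_a(b|_{S\setminus R})|\leq u(a)+U+M\leq3Mu(a)$.
By~\eqref{eq:scaling},
\[
f(\pi(C))\geq\frac{\theta-U-M}{3M}\geq\frac{\theta}{6M}.
\]
Since $f^*(C)\leq nM$, the ratio is at most $6nM^2/\theta\leq6M^{3/2}\sqrt{n/U}$.
\end{proof}

For the rest of this section, let $r=1$. Then $x(z)=Hz$ for all $z\in\R^E$ and a
matrix $H\in\R^{A\times E}$, whose rows we denote by~$h_a$. The next lemma is a
version of Kirchhoff's expansion of currents into spanning trees.

\begin{lemma}\label{lem:minors}
Every square submatrix of~$H$ has determinant in $[-1,1]$.
\end{lemma}

\begin{proof}
Let $B$ be the vertex-arc incidence matrix of~$G$, and let $Q$ have the columns
$\one_{s_e}-\one_{t_e}$. Delete the row of one fixed vertex from both. With
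$\Gamma:=\operatorname{diag}(1/\beta(a))$ and $L:=B\Gamma B^\top$, we have
$H=\Gamma B^\top L^{-1}Q$. Let $I\subseteq A$ and $J\subseteq E$ have the same
size~$k$, and let $P$ consist of the rows of the $A\times A$ identity matrix that
belong to~$I$. By the Schur complement formula,
\[
\det L\cdot|\det H_{I,J}|
=\left|\det\begin{pmatrix}L&Q_J\\P\Gamma B^\top&0\end{pmatrix}\right|
=\left|\det\left[\begin{pmatrix}B&Q_J\\P&0\end{pmatrix}
\begin{pmatrix}\Gamma B^\top&0\\0&\mathrm{Id}_k\end{pmatrix}\right]\right|.
\]
The first factor is an incidence matrix with additional unit rows, so it is
totally unimodular. The nonzero maximal minors of the second factor correspond to
the spanning trees~$F$ of~$G$ and equal $\pm\prod_{a\in F}1/\beta(a)$. By the
Cauchy--Binet formula, the right-hand side is at most
$\sum_F\prod_{a\in F}1/\beta(a)=\det L$.
\end{proof}

The number of rows of~$H$ is not bounded in terms of~$n$. To reduce it, we compare
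an arbitrary flow with the flow of a single supplier while sweeping through the
potentials of the latter.

Fix $e\in E$ with $s_e\neq t_e$, and fix $z\in\R^E$. Let $g:=x(\one_e)$ and
$x:=x(z)$, with potentials $p$ and~$q$, respectively. Orient the arcs so that
$g\geq0$. An arc $a=(v,v')$ is \emph{active} at level~$\tau$ if $p(v')<\tau<p(v)$.
For $g_a>0$, we define its \emph{slope} and its \emph{position} by
\[
\sigma_a:=\frac{x_a}{g_a}=\frac{q(v)-q(v')}{p(v)-p(v')},\qquad
q_a(\tau):=q(v')+\sigma_a\,(\tau-p(v')).
\]
Suppose that $\tau$ is not a value of~$p$. Flow conservation for the set
$\{v\mid p(v)>\tau\}$ shows that the values $g_a$ of the active arcs sum to~$1$ if
$p(t_e)<\tau<p(s_e)$, and that no arc is active otherwise.

Call $\tau\in(p(t_e),p(s_e))$ \emph{critical} if it is a value of~$p$ or if two
active arcs with different slopes have the same position at~$\tau$. Call it
\emph{regular} otherwise. There are finitely many critical levels. For
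regular~$\tau$, sort the active arcs by increasing position, and assign to them
consecutive intervals $I_a(\tau)\subseteq[0,1]$ of lengths~$g_a$. Let
$F(\tau,\cdot)$ be the continuous function on $[0,1]$ with $F(\tau,0)=0$ and slope
$\sigma_a$ on $I_a(\tau)$. It does not depend on how ties are broken, and it does
not change between consecutive critical levels.

\begin{lemma}\label{lem:variation}
For every $\mu\in[0,1]$, the function $\tau\mapsto F(\tau,\mu)$ on the regular
levels has total variation at most $7\|z\|_1$.
\end{lemma}

\begin{proof}
Let $Z:=\|z\|_1$, and let $d$ be the balance vector of~$x$. Then $\|d\|_1\leq2Z$,
and $|d(W)|\leq Z$ for all $W\subseteq V$.

We first show that $-Z\leq F\leq2Z$. Let $\tau$ be regular. For $\xi\in\R$, let $X$
be the set of active arcs with position at most~$\xi$. Then
$F(\tau,g(X))=x(X)$, and $F(\tau,\cdot)$ is linear between consecutive points of
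the form $g(X)$. It thus suffices to bound $x(X)$. Subdivide every active arc~$a$
by a new vertex with potentials $p=\tau$ and $q=q_a(\tau)$, splitting its
resistance proportionally. This does not change the flows. Let $W$ consist of all
vertices with $p\geq\tau$ and $q\leq\xi$. The lower halves of the arcs in~$X$ carry
$x(X)$ units out of~$W$. Every other arc with exactly one end in~$W$ has its other
end in $\{q>\xi\}$. All flow between $\{q>\xi\}$ and $\{q\leq\xi\}$ runs towards
the latter set, and its total is at most~$Z$. These arcs therefore carry an amount
$\varphi\in[0,Z]$ into~$W$, and $x(X)=d(W)+\varphi\in[-Z,2Z]$.

Next, let $\tau$ be critical, and let $F^-$ and $F^+$ be the functions for levels
just below and just above~$\tau$. We claim that
\begin{equation}\label{eq:jump}
F^+(\mu)-F^-(\mu)\leq\sum_{v:\,p(v)=\tau}|d(v)|\quad\text{for all }\mu\in[0,1].
\end{equation}
For $\xi\in\R$, let $X^-$ and $X^+$ be the sets of arcs with $q_a(\tau)\leq\xi$ that
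are active just below and just above~$\tau$, respectively. Let
$W:=\{v\mid p(v)=\tau,\ q(v)\leq\xi\}$. Among the arcs with $g_a>0$, those leaving~$W$
form $X^-\setminus X^+$, and those entering~$W$ form $X^+\setminus X^-$. As $W$
contains neither $s_e$ nor~$t_e$, we get $g(X^-)=g(X^+)=:\mu_\xi$. An arc with
$g_a=0$ and exactly one end in~$W$ has $p=\tau$ and $q>\xi$ at its other end, so $x$
enters~$W$ through it. Hence
\[
F^+(\mu_\xi)-F^-(\mu_\xi)=x(X^+)-x(X^-)\leq-d(W),
\]
which proves~\eqref{eq:jump} at all points $\mu_\xi$, including $0$ and~$1$. The
arcs between two consecutive such points have the same position at~$\tau$. They
are thus sorted by non-increasing slope just below~$\tau$ and by non-decreasing
slope just above~$\tau$. On this interval, $F^-$ is concave and $F^+$ is convex. So
$F^+-F^-$ attains its maximum at an endpoint, and \eqref{eq:jump} follows.

By~\eqref{eq:jump}, the increases of $F(\cdot,\mu)$ sum to at most $2Z$. Since $F$
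stays in an interval of length $3Z$, the decreases sum to at most $5Z$.
\end{proof}

\begin{lemma}\label{lem:representatives}
One can find in polynomial time a set $R\subseteq A$ with $|R|\leq2019\,n^8$ such
that
\[
\|Hz\|_\infty\leq\max_{a\in R}|\langle h_a,z\rangle|+\|z\|_\infty
\quad\text{for all }z\in\R^E,
\]
where the maximum over an empty set is~$0$.
\end{lemma}

\begin{proof}
Arcs with $\|h_a\|_\infty<1/n$ satisfy $|\langle h_a,z\rangle|\leq\|z\|_\infty$.
Assign every other arc~$a$ to some $e\in E$ with $|h_a(e)|\geq1/n$, and set
$\tilde h_a:=h_a/h_a(e)$. For each~$e$, scan the arcs assigned to it by
non-increasing $|h_a(e)|$. Add~$a$ to an initially empty set~$R_e$ if
$\|\tilde h_a-\tilde h_{a'}\|_1>1$ for all $a'\in R_e$. If $a$ is rejected because
of~$a'$, then $|h_a(e)|\leq|h_{a'}(e)|\leq1$ gives
\[
|\langle h_a,z\rangle|\leq|h_a(e)|\bigl(|\langle\tilde h_{a'},z\rangle|+\|z\|_\infty\bigr)
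\leq|\langle h_{a'},z\rangle|+\|z\|_\infty.
\]
So $R:=\bigcup_eR_e$ satisfies the inequality, and it remains to bound $|R_e|$.

Suppose that $R_e\neq\emptyset$, and use the notation above for~$e$. Choose distinct
levels $\tau_a$ for $a\in R_e$ such that $a$ is active at~$\tau_a$. Sort $R_e$ by these
levels and cut it into blocks of $2n+1$ consecutive arcs, leaving at most $2n$ arcs
over. The blocks do not depend on~$z$.

Now draw $z$ uniformly from $[-1,1]^E$, and note that
$\sigma_a=\langle\tilde h_a,z\rangle$. For distinct $a,a'\in R_e$, some coordinate of
$\tilde h_a-\tilde h_{a'}$ exceeds $1/n$ in absolute value. Conditioning on the other
coordinates of~$z$, we see that $|\sigma_a-\sigma_{a'}|\leq1/(6n^3)$ has probability
at most $1/(6n^2)$. Call a block \emph{good} if this happens for none of its at most
$3n^2$ pairs. Each block is good with probability at least $1/2$, so we can fix
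a vector~$z$ for which at least half of the blocks are good. Move the levels
$\tau_a$ slightly, keeping their order, so that they become regular.

Cut $[0,1]$ into $2n$ cells of equal length. For the $j$-th cell, let
\[
S_j(\tau):=2n\Bigl(F\bigl(\tau,\tfrac j{2n}\bigr)-F\bigl(\tau,\tfrac{j-1}{2n}\bigr)\Bigr).
\]
By Lemma~\ref{lem:variation} and $\|z\|_1\leq n$, the total variations of
$S_1,\dots,S_{2n}$ sum to at most $56n^3$. For $a\in R_e$, the interval
$I_a(\tau_a)$ has length at least $1/n$. It thus contains some cell~$j$, and
$S_j(\tau_a)=\sigma_a$. In every block, two arcs obtain the same cell. Hence every
good block contributes more than $1/(6n^3)$ to the sum of the variations, and
different blocks contribute on disjoint ranges of levels. There are therefore at
most $336n^6$ good blocks, and $|R_e|\leq(672n^6+1)(2n+1)\leq2019\,n^7$.
\end{proof}

For a matrix~$N$, let $\detlb(N)$ be the maximum of $|\det N'|^{1/k}$ over all~$k$
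and all $k\times k$ submatrices $N'$ of~$N$. We use the following result.

\begin{theorem}[Jiang and Reis {\cite[Theorem~1.1]{JR}}]\label{thm:JR}
For every $N\in\R^{m\times k}$, there is $\chi\in\{-1,1\}^k$ with
$\|N\chi\|_\infty=O\bigl(\sqrt{\log(2m)\log(2k)}\bigr)\cdot\detlb(N)$. Such a vector
can be found in randomized polynomial time.
\end{theorem}

Combining the above, we can round fractional selections of suppliers. We write
$b\circ y$ for the coordinate-wise product.

\begin{lemma}\label{lem:rounding}
There is $\Delta=O(M\log n)$, with $\Delta\geq M$, such that the following holds.
For all $b\in[0,M]^E$ and $y\in[0,1]^E$, there is $T\subseteq\supp y$ with
\[
w(T)\leq\langle w,y\rangle,\qquad|b(T)-\langle b,y\rangle|\leq\Delta,\qquad
\|x(b|_T)-x(b\circ y)\|_\infty\leq\Delta.
\]
Such a set can be found in randomized polynomial time.
\end{lemma}

\begin{proof}
Consider the matrix formed by the all-ones row and the rows $h_a$ for the set~$R$
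of Lemma~\ref{lem:representatives}. By Lemma~\ref{lem:minors} and expansion along
the all-ones row, its $k\times k$ minors are at most $k\leq2^k$ in absolute value.
This remains true after multiplying each column~$e$ by $b_e/M$. By
Theorem~\ref{thm:JR} and Lemma~\ref{lem:representatives}, there is
$\Delta_0=O(M\log n)$ such that every $X\subseteq E$ admits a vector~$\chi$, with
entries $\pm1$ on~$X$ and $0$ elsewhere, for which
\[
|\langle b,\chi\rangle|\leq\Delta_0\quad\text{and}\quad
\|H(b\circ\chi)\|_\infty\leq\Delta_0.
\]
Replacing $\chi$ by $-\chi$ if necessary, we may assume $\langle w,\chi\rangle\leq0$.

We now round bit by bit~\cite{LSV}. Let $\ell:=\lceil\log n\rceil$, and round the
entries of~$y$ down to multiples of $2^{-\ell}$. This changes the total rate and
every flow by at most~$M$. For $i=\ell,\ell-1,\dots,1$, let $X$ be the set of entries
that are odd multiples of $2^{-i}$, and add $2^{-i}\chi$ to~$y$. The result is the
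indicator vector of a set~$T$. The weight never increases, zero entries remain
zero, and the total error is at most $\Delta:=M+\Delta_0$.
\end{proof}

\begin{theorem}\label{thm:ub-linear}
For $r=1$, the doubling order is $O\bigl(M+\frac MU\log n\bigr)$-competitive.
\end{theorem}

\begin{proof}
Let $C\geq w_0$. We claim that
\begin{equation}\label{eq:quarter}
f^*(C)\leq(8+32\Delta/U)\,f^*(C/4)+4M.
\end{equation}
If $f^*(C)<8\Delta$, this follows from Lemma~\ref{lem:small}. Otherwise, let $b$ be
an optimum rate vector for budget~$C$, with support~$S$, and apply
Lemma~\ref{lem:rounding} to $y=\frac14\one_S$. We obtain a set~$T$ with
$w(T)\leq C/4$ and $b(T)\geq f^*(C)/4-\Delta\geq f^*(C)/8$. Moreover,
$|x_a(b|_T)|\leq u(a)/4+\Delta\leq(1+\Delta/U)u(a)$ for all $a\in A$, so
\eqref{eq:quarter} follows from~\eqref{eq:scaling}. By Lemma~\ref{lem:doubling}, the
competitive ratio is at most $8+32\Delta/U+4M$.
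\end{proof}

\section{Lower bound}\label{sec:lb}

Our instances are built from \emph{gadgets}, in which all suppliers have the same
exit~$t$ and are attached to a smaller \emph{core} network through arcs of high
resistance. The following lemma lets us prescribe how each supply is spread over
the core and where it is withdrawn.

\begin{lemma}\label{lem:attach}
Let $G_0$ be a network of degree~$r$, let $\mu_e$ for $e\in E$ and $\mu_t$ be
probability vectors on its vertices, and let $\varepsilon>0$. Then $G_0$ can be
extended by entries $s_e$ and a common exit~$t$ such that, for all
$b\in\R_{\geq0}^E$ and all arcs~$a$ of~$G_0$,
\[
\Bigl|x_a(b)-\hat x^{\,0}_a\Bigl(\sum_{e\in E}b_e(\mu_e-\mu_t)\Bigr)\Bigr|
\leq\varepsilon\|b\|_\infty,
\]
where $\hat x^{\,0}$ denotes the potential-based flow in~$G_0$.
\end{lemma}

\begin{proof}
For a large number~$\Lambda$, add an arc $(s_e,v)$ of resistance
$\Lambda\mu_e(v)^{-r}$ whenever $\mu_e(v)>0$, and an arc $(v,t)$ of resistance
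$\Lambda\mu_t(v)^{-r}$ whenever $\mu_t(v)>0$. By homogeneity, we may assume
$\|b\|_\infty\leq1$. All flows are then at most $|E|$ in absolute value. Hence the
potentials~$p$ of any two vertices of~$G_0$ differ by at most some constant~$c$ that
is independent of $b$ and~$\Lambda$.

For fixed~$e$, the numbers $\xi_v:=x_{(s_e,v)}(b)/\mu_e(v)$ lie in a bounded interval
that is independent of $b$ and~$\Lambda$. They satisfy
$\psi(\xi_v)=(p(s_e)-p(v))/\Lambda$, so $|\psi(\xi_v)-\psi(\xi_{v'})|\leq c/\Lambda$.
They also satisfy $\sum_v\mu_e(v)\xi_v=b_e$. As $\psi^{-1}$ is uniformly continuous
on bounded sets, $\xi_v\to b_e$ uniformly in~$b$ for $\Lambda\to\infty$. In the same
way, $x_{(v,t)}(b)\to b(E)\mu_t(v)$. The restriction of $x(b)$ to~$G_0$ is thus a
potential-based flow whose balances converge uniformly to
$\sum_eb_e(\mu_e-\mu_t)$. The claim follows from Lemma~\ref{lem:lipschitz}.
\end{proof}

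We call $\hat x^{\,0}(\sum_eb_e(\mu_e-\mu_t))$ the \emph{core flow} of~$b$. Arcs
whose capacity we do not specify get capacity $\max\{U,nM\}$ and are never
overloaded. If uniform capacities are desired, each of them can be replaced by
sufficiently many parallel arcs of capacity~$U$ and suitable resistance. We combine
two gadgets by identifying their exits. The flow in each gadget then depends only
on the rates of its own suppliers.

We start with nonlinear laws. The core of the gadget is a Wheatstone bridge that is
balanced if all rates are equal, and that tips in the same direction for every kind
of deviation.

\begin{lemma}\label{lem:bridge}
For every $r\neq1$, there is $\kappa\geq1$ such that, for all $k\geq1$ and $U\geq1$,
there is a gadget with $k$ suppliers and the following properties. The all-ones rate
vector is feasible. If $b\geq0$ is feasible and vanishes on an $\eta$-fraction of
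the suppliers, where $\eta>0$, then $b(E)\leq\kappa U/\eta$.
\end{lemma}

\begin{proof}
For $J>0$ and $z\in\R$, let $I(J,z)$ be the unique solution~$I$ of
\begin{equation}\label{eq:pair}
\psi(I-z)+\psi(I+z)=2\psi(J).
\end{equation}
It is positive, depends continuously on~$J$, is even in~$z$, and satisfies
$I(J,0)=J$. For $I,z>0$ with $z\neq I$, the derivative of the left-hand side with
respect to~$z$ is $r(|I+z|^{r-1}-|I-z|^{r-1})$, which has the sign of $r-1$.
Consequently, for all $z\neq0$, we have $I(J,z)<J$ if $r>1$ and $I(J,z)>J$ if $r<1$.
We can thus fix $\gamma\in(0,\frac12]$, depending only on~$r$, with
$|I(J,1)-J|\geq\gamma$ for all $J\in[\frac12,\frac32]$.

The core has vertices $P,Q,Q'$, and $v_e$ for $e\in E$. It has arcs $(P,v_e)$ and
$(v_e,Q)$ of resistance~$1$, an arc $(P,Q')$ of resistance $2k^{-r}$, and a
\emph{bridge} $(Q,Q')$ of resistance $\zeta k^{-r}$ and capacity~$U$. We choose
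$\zeta>0$ so small that
\begin{equation}\label{eq:zeta}
J(y):=\psi^{-1}\bigl(\psi(1-y)-\tfrac\zeta2\psi(y)\bigr)
\quad\text{satisfies}\quad|J(y)-(1-y)|\leq\frac\gamma{2k}
\quad\text{for all }|y|\leq\tfrac14.
\end{equation}
Apply Lemma~\ref{lem:attach} with $\varepsilon=\gamma/(32k)$ and
\[
\mu_e=\tfrac12\one_P+\tfrac12\one_{v_e},\qquad
\mu_t=\tfrac14\one_Q+\tfrac14\one_{Q'}+\tfrac1{2k}\sum_{e\in E}\one_{v_e}.
\]

We first analyze the core flow of a vector $b\geq0$ with $b(E)=4k$. Let
$z_e:=b_e/4-1$, so that $z(E)=0$. The balances are $2k$ at~$P$, $-k$ at each of $Q$
and~$Q'$, and $2z_e$ at~$v_e$. Write the flows on $(P,v_e)$ and $(v_e,Q)$ as
$I_e-z_e$ and $I_e+z_e$, and write the flow on the bridge as $ky$. By conservation,
$(P,Q')$ carries $k(1-y)$, and $\frac1k\sum_eI_e=1+y$. The potential difference
between $P$ and~$Q$ equals $2\psi(1-y)-\zeta\psi(y)=2\psi(J(y))$. Hence each pair
$(I_e,z_e)$ solves~\eqref{eq:pair} with $J=J(y)$.

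If all rates are equal, these equations are solved by $y=0$ and $I_e=1$. By
homogeneity, the all-ones vector has core flow~$0$ on the bridge. Its actual flow
there is at most $\varepsilon\leq U$, so it is feasible.

Now suppose that $b$ vanishes on an $\eta$-fraction of the suppliers, where
$\eta\geq1/k$. We claim that $|y|\geq\eta\gamma/4$. We may assume $|y|\leq\frac14$,
so that $J(y)\in[\frac12,\frac32]$ by~\eqref{eq:zeta}. The nonzero differences
$I_e-J(y)$ all have the same sign. If $b_e=0$, then $z_e=-1$ and
$|I_e-J(y)|\geq\gamma$. Therefore,
\[
\eta\gamma\leq\Bigl|\frac1k\sum_{e\in E}I_e-J(y)\Bigr|=|1+y-J(y)|
\leq2|y|+\frac\gamma{2k}\leq2|y|+\frac{\eta\gamma}2,
\]
as claimed. So the core flow on the bridge has size at least $\eta\gamma\,b(E)/16$.
By homogeneity, this holds without the normalization $b(E)=4k$. Since
$\varepsilon\|b\|_\infty\leq\eta\gamma\,b(E)/32$, the actual flow has size at least
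$\eta\gamma\,b(E)/32$. The lemma follows with $\kappa=32/\gamma$.
\end{proof}

\begin{theorem}\label{thm:lb-nonlinear}
For every $r\neq1$, we have $\rho_r(n,1,U)=\Omega(1+\sqrt{n/U})$, with a constant
depending only on~$r$. This holds for unit weights and a common exit, both for a
common load factor and for dispatchable suppliers.
\end{theorem}

\begin{proof}
Let $N:=\lfloor n/2\rfloor$. We may assume $N\geq16U$, as every ratio is at least~$1$.
Then $k:=\lceil\sqrt{NU}\rceil$ satisfies $k\leq N/2$ and $k\leq2\sqrt{NU}$. Combine
two gadgets from Lemma~\ref{lem:bridge} with supplier sets $E_1$ and $E_2$ of sizes
$N$ and~$k$. All weights are~$1$, and $\B\subseteq[0,1]^E$ is any family that
satisfies Assumption~\ref{ass:main} and contains the all-ones vector. Then
$f^*(k)\geq k$ and $f^*(N)\geq N$.

Let $\pi$ be an incremental solution. If $|\pi(k)\cap E_2|\leq k/2$, then $\pi(k)$
misses at least half of each gadget. Thus $f(\pi(k))\leq4\kappa U$, and the ratio
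is at least $k/(4\kappa U)$. Otherwise, $\pi(N)$ misses more than $k/2$ suppliers
of~$E_1$. Thus $f(\pi(N))\leq k+2\kappa UN/k\leq3\kappa k$, and the ratio is at least
$N/(3\kappa k)$. Both bounds are at least $\sqrt{N/U}/(6\kappa)$.
\end{proof}

We turn to $r=1$. Consider a complete binary tree with $D$ levels. A sign vector
$\epsilon\in\{-1,1\}^D$ determines a path $\nu_1,\dots,\nu_D$ from the root to a leaf,
where $\nu_{i+1}$ is the right child of~$\nu_i$ if and only if $\epsilon_i=1$. For
real values $z_\nu$ on the nodes, let
$z[\epsilon]:=\sum_{i=1}^D\epsilon_iz_{\nu_i}$.

\begin{lemma}\label{lem:orders}
For all $z$ and~$\epsilon$, one of the preorder, inorder, and postorder of the tree
has a prefix~$Y$ with $|z(Y)|\geq\frac14|z[\epsilon]|$.
\end{lemma}

\begin{proof}
Let $X$ be the union of the left subtrees of all $\nu_i$ with $\epsilon_i=1$. Then
$Y_{\mathrm{post}}:=X$ is a prefix of the postorder,
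$Y_{\mathrm{in}}:=X\cup\{\nu_i\mid\epsilon_i=1\}$ is a prefix of the inorder, and
$Y_{\mathrm{pre}}:=X\cup\{\nu_1,\dots,\nu_D\}$ is a prefix of the preorder. We have
$z[\epsilon]=2z(Y_{\mathrm{in}})-z(Y_{\mathrm{pre}})-z(Y_{\mathrm{post}})$.
\end{proof}

A \emph{tree gadget} is specified by a collection of complete binary trees with $D$
levels and a partition of its suppliers into groups $E_\nu$, one for each node~$\nu$.
The core consists of a center and of three paths per tree that end in the center.
Read from their free ends, the three paths contain one copy of each node of the
tree, in preorder, inorder, and postorder, respectively. All core arcs have
resistance~$1$ and capacity~$U$. For $e\in E_\nu$, let $\mu_e$ be uniform on the three
copies of~$\nu$, and let $\mu_t$ be the average of all~$\mu_e$. We then apply
Lemma~\ref{lem:attach}.

For a rate vector~$b$ with mean $\bar b$, set $z_\nu:=\sum_{e\in E_\nu}(b_e-\bar b)$.
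Each copy of~$\nu$ has balance $z_\nu/3$ in the core flow. Since the core is a tree,
the flows along its paths are the prefix sums of these balances. In particular, the
core flow vanishes if all rates are equal. By Lemma~\ref{lem:orders}, for every tree
of the gadget and every~$\epsilon$,
\begin{equation}\label{eq:reading}
\text{some arc has core flow of size at least }\tfrac1{12}|z[\epsilon]|.
\end{equation}

\begin{theorem}\label{thm:lb-linear}
For $n\geq\max\{2,M^8\}$, we have $\rho_1(n,M,U)=\Omega\bigl(M+\frac MU\log n\bigr)$.
\end{theorem}

\begin{proof}
The bound $\rho_1(n,M,U)\geq M$ is given by the instance from~\cite{DKLW} with two
suppliers of weights $1$ and~$2$ and maximum rates $1$ and~$M$, in a network of large
capacity. Every competitive solution starts with the first supplier and has value~$1$
for budget~$2$.

Let $D:=\lfloor\frac12\log n\rfloor-1$ and $K:=MD/(96U)$. If $n<2^8$ or $K<4$, then
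$\frac MU\log n=O(M)$ and we are done. Otherwise, $D\geq\frac14\log n$, and it
suffices to show that $\rho_1(n,M,U)\geq K/3$. Set $\eta:=2^{-D}$. We have
$2^D\geq\sqrt n/4$. Moreover, $M\leq n^{1/8}$ and $\log n\leq8n^{1/8}$ give
$K\leq n^{1/4}/24$. Thus $\eta\leq K^{-2}$.

Take a tree gadget with $\varepsilon=1/(96M)$ and trees numbered $j=0,\dots,D$, where
every group of tree~$j$ has $2^j$ suppliers. Its supplier set~$E_1$ has size
$N=(2^{D+1}-1)(2^D-1)$, so $K^2\leq N\leq n/2$. Add a set $E_2$ of
$k:=\lceil N/K\rceil\leq2N/K\leq N/2$ suppliers that are joined to~$t$ by private
arcs. All weights are~$1$, and $\B$ is the family of Example~\ref{exa:common}. Both
$M\one_{E_1}$ and $M\one_{E_2}$ are feasible, so $f^*(N)\geq MN$ and $f^*(k)\geq Mk$.

Suppose that $\lambda M\one_T$ is feasible, where $T\subseteq E_1$ and
$\alpha:=|T|/N\in[\eta,1-\eta]$. Choose $j\in\{0,\dots,D\}$ with
$2^j\min\{\alpha,1-\alpha\}\in[\frac14,\frac12]$. Then $2^j\alpha$ has distance at
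least $\frac14$ from every integer. Every node~$\nu$ of tree~$j$ therefore satisfies
\[
|z_\nu|=\lambda M\,\bigl||T\cap E_\nu|-2^j\alpha\bigr|\geq\lambda M/4.
\]
Walking down from the root and choosing $\epsilon_i$ as the sign of $z_{\nu_i}$, we get
$z[\epsilon]\geq\lambda MD/4$. By~\eqref{eq:reading} and Lemma~\ref{lem:attach}, some
core arc carries an actual flow of size at least
$\lambda MD/48-\varepsilon\lambda M\geq\lambda MD/96$. Hence $\lambda\leq1/K$. Sets
with $\alpha<\eta$ supply at most $M\eta N$. Altogether, for all $S\subseteq E$ with
$|S\cap E_1|\leq(1-\eta)N$,
\begin{equation}\label{eq:rigid}
f(S)\leq M\,|S\cap E_2|+M\max\{|S\cap E_1|/K,\ \eta N\}.
\end{equation}

Let $\pi$ be an incremental solution, and note that $\eta N\leq k/K$. If
$|\pi(k)\cap E_2|\leq\eta N$, then \eqref{eq:rigid} gives $f(\pi(k))\leq2Mk/K$.
Otherwise, $|\pi(N)\cap E_1|\leq(1-\eta)N$, and \eqref{eq:rigid} gives
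$f(\pi(N))\leq Mk+MN/K\leq3MN/K$. In both cases, the ratio is at least $K/3$.
\end{proof}

Since $\rho_r(n,M,U)\geq\rho_r(n,1,U)$, Theorems~\ref{thm:ub-general},
\ref{thm:ub-linear}, \ref{thm:lb-nonlinear}, and~\ref{thm:lb-linear} together prove
Theorem~\ref{thm:main}.

\section{Application to dispatchable generators}\label{sec:dispatch}

We now consider Example~\ref{exa:dispatch} with $r=1$, that is, the expansion of
generation in a DC power network. The doubling order relies on optimum solutions.
For dispatchable generators, these can be replaced by solutions of linear programs.

\begin{theorem}
For $r=1$ and dispatchable suppliers with rational input data, an
$O(M\log n)$-competitive incremental solution can be computed in randomized
polynomial time.
\end{theorem}

\begin{proof}
Let $m=(m_e)_{e\in E}$ be the vector of maximum rates. For a budget~$C$, the linear
program
\[
\max\bigl\{\langle m,y\rangle\bigm|y\in[0,1]^E,\ \langle w,y\rangle\leq C,\
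|x_a(m\circ y)|\leq u(a)\text{ for all }a\in A\bigr\}
\]
has value at least $f^*(C)$. Apply Lemma~\ref{lem:rounding} to $m$ and $y/4$, where
$y$ is an optimum solution. The resulting set~$T$ satisfies $w(T)\leq C/4$,
$m(T)\geq f^*(C)/4-\Delta$, and $|x_a(m|_T)|\leq(1+\Delta)u(a)$ for all $a\in A$.
By~\eqref{eq:scaling},
\[
f^*(C)\leq4(1+\Delta)f(T)+4\Delta.
\]
Compute such a set $T_i$ for $C=2^{i+2}w_0$ and each
$i=0,\dots,\lceil\log(w(E)/w_0)\rceil$. Let $\pi$ list $e_0,T_0,T_1,\dots$ without
repetitions, followed by the remaining suppliers. Budgets $C\geq w(E)$ are trivial,
and $f^*(C)\leq M\leq\Delta$ for $C<2w_0$. For every other budget, choose~$i$ with
$2^{i+1}w_0\leq C<2^{i+2}w_0$. Then $\pi(C)$ contains $e_0$ and~$T_i$, so
$f^*(C)\leq(4+8\Delta)f(\pi(C))$.
\end{proof}

Free dispatch removes the integrality that we exploited in
Theorem~\ref{thm:lb-linear}. Nevertheless, it does not lead to a constant ratio.

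\begin{theorem}
For $r=M=U=1$, there are instances with at most $n$ dispatchable suppliers and a
common exit in which every incremental solution has competitive ratio
$\Omega(\log^{1/4}n)$.
\end{theorem}

\begin{proof}
Consider a tree gadget with a single tree of $D$ levels, one supplier for each of its
$N=2^D-1$ nodes, and $\varepsilon=1/(24N)$. The all-ones vector is feasible. A
supplier at distance~$i$ from the root gets weight $2^{-i}$, so the total weight
is~$D$.

Suppose that $b\geq0$ is feasible and vanishes on suppliers of total weight
$\omega\geq1$. Draw $\epsilon$ uniformly at random. The terms of $z[\epsilon]$ are
orthogonal, since $\epsilon_i$ is independent of $\epsilon_1,\dots,\epsilon_{i-1}$ and
these determine $\nu_1,\dots,\nu_i$. Each node lies on the path with probability
equal to its weight. Hence
\[
\mathbb{E}\bigl[z[\epsilon]^2\bigr]=\sum_\nu w(\nu)z_\nu^2\geq\omega\bar b^{\,2}.
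\]
By~\eqref{eq:reading} and $\varepsilon\|b\|_\infty\leq\bar b/24$, some core arc carries
an actual flow of size at least $\bar b\sqrt\omega/24$. The total supply is therefore
at most $24N/\sqrt\omega$.

We may assume that $n$ is large. Let $D:=\lfloor\log n\rfloor-1$ and
$D':=D-\lceil\frac14\log D\rceil$. Combine the gadgets with $D$ and $D'$ levels, and
halve all weights in the second one. It has $N'=\Theta(N/D^{1/4})$ suppliers and total
weight $D'/2$. Thus $f^*(D'/2)\geq N'$ and $f^*(D)\geq N$.

Let $\pi$ be an incremental solution. If $\pi(D'/2)$ contains at most half of the
weight of the second gadget, then it misses at least half of the weight of each
gadget and has value $O(N/\sqrt D)$. Otherwise, $\pi(D)$ misses more than $D'/4$ of the
weight of the first gadget and has value at most
$N'+48N/\sqrt{D'}=O(N/D^{1/4})$. In both cases, the ratio is $\Omega(D^{1/4})$.
\end{proof}

\end{document}
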